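\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem,algorithm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\Tr}{Tr}

\title{\bfseries Learning Near-Maximal Risk-Aware Safe Sets of Linear Gaussian Systems in Polynomial Time at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
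\maketitle

\begin{abstract}
This paper gives an approximation scheme for the largest set that is $\lambda$-contractive in probability for an unknown linear system. The noise is Gaussian with known nonsingular covariance, the admissible set is a polytope, and the risk level is $\delta\le1/4$. From one trajectory, without noise measurements, the scheme either rejects the instance or returns an implicitly represented convex set and piecewise-affine controller. The following hold with any prescribed confidence: 1) a returned set is $\lambda$-contractive in probability for the true system, 2) for a symmetric polytope and sufficiently exciting data, it contains every admissible set that any feedback law can make $\lambda/(1+\varepsilon)^3$-contractive at the same risk, and rejection occurs only if no such set exists, and 3) for fixed $\varepsilon$, the running time is polynomial in the problem dimensions, $1/\delta$, the asymmetry ratio of the polytope, and the logarithm of a condition number. A version of the second property holds for asymmetric polytopes and rank-deficient data. In contrast, a convex hull of centered ellipsoids may need $\exp(\Omega(n/\log n))$ ellipsoids in dimension $n$ to be contractive in probability at all. The degree of the polynomial grows quickly with $1/\varepsilon$, and polynomial dependence on $1/\varepsilon$ is shown to be impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
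\end{abstract}

\noindent\textbf{Keywords:} Data-Driven Control, Probabilistic Safety, Contractive Sets, Approximation Schemes

\section{Introduction}
A reinforcement learning (RL) agent that acts on a physical system is often supervised by a backup controller, which intervenes when the state is about to leave a certified set. Every state omitted from that set is lost to the agent. The size of the certified set is therefore as important as the validity of its certificate.

Contractive sets are a standard source of such certificates \cite{blanchini}. For bounded disturbances, they and the related invariant sets can be designed from data; see \cite{wang,modares26} for recent results. Under Gaussian noise, one instead asks that the next state lie in a contracted copy of the set with probability at least $1-\delta$. Such a set is called contractive in probability (CSiP) \cite{modares22}.

The closest work is that of Esmaeili, Niknejad, and Modares \cite{source}. Their Theorem~4 proposes a data-based semidefinite program for a convex hull of centered ellipsoids, and describes the result as the largest CSiP subset of the admissible polytope. Its proof concerns sufficiency and does not compare the hull with other CSiP sets. Two steps of that proof also need repair. Lemma~3 there treats the decision variable as independent of the noise in the data. In addition, the printed constraints bound both $\eta_i^2-1$ and $\Tr(H_i)$ from above by $\zeta_i$, whereas the argument needs $\Tr(H_i)\le\eta_i^2-1$. We adopt the problem of \cite{source} and its idea of accounting for model error by inflating the noise, but use none of its results.

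Methods that aim at the largest probabilistic invariant set rely on discretization. Gao, Johansson, and Xie \cite{gao} give a convergent backward iteration and implement it on a grid. Hashimoto et al.\ \cite{hashimoto} obtain finite-sample certificates for unknown linear Markov decision processes, with a lattice for continuous states and separate data to certify a learned set. These methods cover more general dynamics, but their grids grow exponentially with the state dimension. Implicit representations scale well for deterministic systems and bounded disturbances \cite{rakovic,fiacchini,anevlavis}, but do not treat a joint Gaussian chance constraint. Even without noise, checking whether a given polytope is control invariant is coNP-complete \cite{villanueva}. We know of no earlier method that approaches the largest CSiP set in time polynomial in the dimension, even for a known model.

This paper provides such a method for Gaussian noise with known nonsingular covariance and $\delta\le1/4$. Theorem~\ref{thm:main} gives a finite-sample certificate for the true system from a single trajectory. For a symmetric polytope and sufficiently exciting data, Corollary~\ref{cor:rich} places the learned set $\cS_c$ between two maximal sets,
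\[
\cS^\star\big(\lambda/(1+\varepsilon)^3\big)\subseteq\cS_c\subseteq\cS^\star(\lambda),
\]
whenever the left one is nonempty. Here $\cS^\star(\lambda)$ is the largest $\lambda$-CSiP set over all shapes and all feedback laws. For fixed $\varepsilon$ the running time is polynomial, and it depends on the signal-to-noise ratio only through its logarithm. Asymmetric polytopes are also covered, at a cost polynomial in their asymmetry ratio. In that case the competing sets must contain the origin and tolerate slightly larger noise. Section~\ref{sec:limits} shows that hulls of polynomially many centered ellipsoids cannot give these guarantees, and that the dependence on $1/\varepsilon$ cannot be polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The method separates two horizons. The look-ahead required by the dynamics can be long, but it can be handled without noise, by one convex program. Starting from the Minkowski function of the resulting set, the noise can be handled by a number of Bellman steps that depends only on $\varepsilon$. Several ingredients are known: relaxing the contraction factor \cite{blanchini}, building invariant sets from Minkowski combinations \cite{rakovic,fiacchini}, discounting a safety recursion \cite{fisac}, nesting risk measures \cite{ruszczynski}, and evaluating a value function on a sampled tree \cite{kearns}. The result is one of complexity theory. Its exponents are far too large for real-time control.

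\section{Notations and Preliminaries}
The Euclidean norm is $|\cdot|$, its closed unit ball is $\BB$, the spectral norm is $\|\cdot\|$, and $\dagger$ denotes the pseudoinverse. Sums of sets are Minkowski sums. A C-set is a compact convex set with the origin in its interior, and its Minkowski function is $\Psi_{\cC}(x)=\min\{t\ge0:x\in t\cC\}$. Running times count real arithmetic operations, elementary functions, and standard Gaussian draws. Constants in $O(\cdot)$ are absolute.

The vector $w\in\R^n$ is standard Gaussian, and $\Phi$ and $\varphi$ are the standard normal distribution function and density. We fix $0<\delta\le1/4$ and write
\[
z=\Phi^{-1}(1-\delta),\qquad \VaR[f(w)]=\min\{t:\PP[f(w)\le t]\ge1-\delta\}.
\]
Let $\cW$ be the family of compact convex sets $W$ with $\PP[w\in W]\ge1-\delta$.

\begin{lemma}\label{lem:noise}
The family $\cW$ is closed under convex combinations, and each member contains $z\BB$. For a compact convex set $Y$ and $\sigma>0$, let $Y_\sigma=\{y:\PP[y+\sigma w\in Y]\ge1-\delta\}$. Then:
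\begin{enumerate}[label=(\alph*),nosep]
\item $y\in Y_\sigma$ if and only if $y+\sigma W\subseteq Y$ for some $W\in\cW$;
\item $Y_\sigma$ is a compact convex subset of $Y$;
\item if $t\ge0$, $y\in Y_{\sigma+t}$, and $|h|\le tz$, then $y+h\in Y_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from log-concavity of the Gaussian measure \cite{prekopa}:
\[
\PP[w\in\alpha W+(1-\alpha)W']\ge\PP[w\in W]^\alpha\,\PP[w\in W']^{1-\alpha},\qquad 0\le\alpha\le1.
\]
A closed convex set that omits a point of $t\BB$ lies in a half-space of probability less than $\Phi(t)$. Taking $t=z$ gives the second claim. For (a), take $W=(Y-y)/\sigma$. In (b), convexity and containment follow from (a) and the first two claims, and closedness follows from Fatou's lemma. Finally, $h+\sigma W\subseteq tW+\sigma W=(\sigma+t)W$ gives (c).
\end{proof}

\begin{lemma}\label{lem:quantile}
Let $f$ be $\Lambda$-Lipschitz and $0<\nu\le\Lambda$. The empirical $(1-\delta)$-quantile of $M$ independent samples of $f(w)$ differs from $\VaR[f(w)]$ by more than $\nu$ with probability at most $2\exp\big(-2M(\delta\nu/3\Lambda)^2\big)$.
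\end{lemma}

\begin{proof}
Let $Q(p)$ be the $p$-quantile of $f(w)$. Gaussian isoperimetry \cite{borell} states that $\PP[w\in Y+t\BB]\ge\Phi(\Phi^{-1}(\PP[w\in Y])+t)$. Applied to a sublevel set of $f$, it yields
\[
Q(p')-Q(p)\le\Lambda\big(\Phi^{-1}(p')-\Phi^{-1}(p)\big),\qquad p\le p'.
\]
Put $t=\delta\nu/(3\Lambda)$. For $p\ge1/2$ one has $(\Phi^{-1})'(p)\le\sqrt{\pi/2}/(1-p)$, which is at most $3/\delta$ when $|p-(1-\delta)|\le t$. Thus $Q(1-\delta\pm t)$ are within $\nu$ of $Q(1-\delta)$. By Hoeffding's inequality, the empirical quantile lies between these two numbers except with probability $2e^{-2Mt^2}$.
\end{proof}

We also need to minimize a convex function from inexact values. Results of this type appear in \cite{nemirovski,belloni}. A proof is included because the linear dependence of the tolerated error on $\nu$ matters later.

\begin{lemma}\label{lem:opt}
Let $f:\R^d\to\R$ be convex and $G$-Lipschitz, with a minimizer in $R\BB$, and let $0<\nu\le GR$. There are a number $T_0=\big((d+2)\ln(3GR/\nu)\big)^{O(1)}$ and a deterministic method with the following property. Given values of $f$ with errors at most $\nu/T_0$, it returns a point $u$ with $f(u)\le\min f+\nu$ and a number within $\nu$ of $\min f$. It uses at most $T_0$ operations and queries, and queries only points of $2R\BB$.
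\end{lemma}

\begin{proof}
Adding dummy variables, assume $d\ge2$. Set
\[
\nu'=\nu/4,\qquad \omega=\ln(4GR/\nu'),\qquad \kappa=16d^2\omega,\qquad h=1/(8d\kappa^2),
\]
and let the reported values $\tilde f$ have errors at most $\nu'h^2$. Values are stored and reused. For $t\in[\tilde f(0)-GR,\tilde f(0)]$, we give a routine that either finds $u$ with $f(u)\le t+2\nu'$ or proves $\min f>t-\nu'$. Bisection on $t$ down to an interval of length $\nu'$ then proves the lemma.

Put $F=f-t$ and $\tilde F=\tilde f-t$. The routine stops successfully if it sees $\tilde F\le\nu'$. Otherwise every value seen in $2R\BB$ satisfies $\nu'<\tilde F\le\nu'e^\omega$ and $|\ln\tilde F-\ln F|\le2h^2$. Suppose that $\min f\le t-\nu'$. Then $F\le0$ on a ball $K\subseteq2R\BB$ of radius $\nu'/G$. We maintain an ellipsoid containing $K$, initially $2R\BB$, and use affine coordinates in which it is $\BB$.

Starting at $c=0$, move to a neighbor $c\pm he_i$ whenever this raises $\ln\tilde F(c)-\kappa|c|^2$ by more than $h^2$. There are at most $\omega/h^2$ moves. Every iterate has $\kappa|c|^2\le\omega$, so $|c|\le1/(4d)$, and its neighbors have norm at most $1/(2d)$. If a neighbor lies outside the original ball, it is not queried, and a separating hyperplane gives a unit vector $v$ with
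\begin{equation}\label{eq:cut}
v^Ty\le1/(2d)\qquad\text{for all }y\in K.
\end{equation}
Otherwise the search stops at a point $c$ with
\[
\ln F(c\pm he_i)-\ln F(c)\le\pm2\kappa hc_i+(\kappa+5)h^2\qquad\text{for all }i.
\]
The right side has absolute value at most $\kappa h\le1$. Let $p$ be a subgradient of $F$ at $c$. Since $e^b-1\le b+b^2$ for $|b|\le1$, we obtain $\pm hp_i/F(c)\le\pm2\kappa hc_i+2\kappa^2h^2$. Hence $|p/F(c)-2\kappa c|\le1/4$. For $y\in K$ we have $p^T(y-c)\le-F(c)$ and $|y-c|\le2$, so $2\kappa c^T(y-c)\le-1/2$. Thus $c\ne0$, and \eqref{eq:cut} holds with $v=c/|c|$.

Given \eqref{eq:cut}, the shallow-cut ellipsoid update \cite[Section~3.3]{gls} multiplies the volume by at most $e^{-1/(8d+8)}$. After $\lceil8d(d+1)\omega\rceil$ updates, the ellipsoid would be smaller than $K$. Therefore, if the routine completes that many updates or ends a search at $c=0$, then $\min f>t-\nu'$.
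\end{proof}

\section{Problem Formulation}
The system is
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
\end{equation}
where $\Theta_\star=[A\ \ B]$ is unknown.

\begin{assumption}\label{as:noise}
Each $w(t)$ is $\mathcal N(0,\Sigma)$ and independent of the states and inputs up to time $t$. The covariance $\Sigma\succ0$ is known.
\end{assumption}

\begin{assumption}\label{as:set}
The admissible set $\cS=\{x:Fx\le g\}$ is a C-set defined by $q$ inequalities.
\end{assumption}

We choose state coordinates in which $\Sigma=I$, and fix an \emph{asymmetry ratio} $a\ge1$ with $-\cS\subseteq a\cS$. It can be found by linear programming, and $a=1$ for a symmetric set. The next definition allows a general model and noise amplitude, so that the true and estimated systems can be compared.

\begin{definition}
(\textbf{Contractive set in probability}): Let $\Theta\in\R^{n\times(n+m)}$ and $\cZ\subseteq\R^{n+m}$. A Borel set $\cC$ is $(\lambda,\sigma)$-CSiP for $(\Theta,\cZ)$ if every $x\in\cC$ has an input $u$ with
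\[
(x,u)\in\cZ,\qquad\PP[\Theta(x,u)+\sigma w\in\lambda\cC]\ge1-\delta.
\]
The term $\lambda$-CSiP refers to the case $\sigma=1$, $\Theta=\Theta_\star$, and $\cZ=\cS\times\R^m$.
\end{definition}

\begin{lemma}\label{lem:max}
If $\cZ$ is compact and convex, there is a largest $(\lambda,\sigma)$-CSiP set for $(\Theta,\cZ)$. It is compact and convex, and may be empty. If also $\cZ=-\cZ$ and the largest $(\lambda,1)$-CSiP set is nonempty, then that set contains the origin and is $(\sigma\lambda,\sigma)$-CSiP for every $\sigma\ge1$.
\end{lemma}

\begin{proof}
Let $\cC$ be the closed convex hull of all $(\lambda,\sigma)$-CSiP sets. Each of them lies in the projection of $\{\xi\in\cZ:\Theta\xi\in(\lambda\cC)_\sigma\}$ onto the state space. This projection is compact and convex by Lemma~\ref{lem:noise}, so it contains $\cC$. Hence $\cC$ is itself $(\lambda,\sigma)$-CSiP.

In the symmetric case, let $\cC$ be the largest $(\lambda,1)$-CSiP set. Since $-\cC$ is also $(\lambda,1)$-CSiP, we have $\cC=-\cC$, and so $0\in\cC$. If $y+W\subseteq\lambda\cC$ with $W\in\cW$, then $W'=\frac12(W-W)$ belongs to $\cW$ and lies in $\lambda\cC$. Therefore $y+W+(\sigma-1)W'\subseteq\sigma\lambda\cC$, and the left side equals $y+\sigma W''$ for some $W''\in\cW$.
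\end{proof}

The lemma also applies to $(\Theta_\star,\cS\times\R^m)$ when $\lambda\le1$. Indeed, the chance constraint forces $Ax+Bu\in\cS$ by Lemma~\ref{lem:noise}(b). After replacing $u$ by $B^\dagger Bu$, we may therefore assume
\begin{equation}\label{eq:Rbar}
|(x,u)|\le\bar R:=\big(1+\|B^\dagger\|(1+\|A\|)\big)\max_{y\in\cS}|y|.
\end{equation}
The largest $\lambda$-CSiP set is denoted by $\cS^\star(\lambda)$.

\begin{problem}
(\textbf{Near-maximal safe control from data}): Given one trajectory of \eqref{eq:sys} and $\lambda\in(0,1]$, find a $\lambda$-CSiP set that contains $\cS^\star(\lambda')$ for some $\lambda'$ close to $\lambda$, together with a controller that makes it $\lambda$-CSiP.
\end{problem}

\section{Noise-free Safety using Minkowski Averages}\label{sec:det}
In this section and the next, a model $(\Theta,\cZ)$ with at most $m$ inputs and a noise amplitude $s\ge1$ are given. The set $\cZ$ is the intersection of $q$ half-spaces and a centered ellipsoid. We assume, for some $L\ge1$, that
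\begin{equation}\label{eq:L}
-\cZ\subseteq a\cZ,\qquad e^{-L}\BB\subseteq\cZ\subseteq e^L\BB,\qquad\max\{n,\|\Theta\|,s,1/\lambda\}\le e^L.
\end{equation}
For $\lambda,\varepsilon\in(0,1]$, put
\[
\theta=(1+\varepsilon)^{-1/2},\qquad\mu=1-\theta\ge\varepsilon/4,\qquad\ell=\theta\lambda.
\]
The set to be covered is $\cR$, the largest $(\theta\ell,s/\theta)$-CSiP set for $(\Theta,\cZ)$.

Let $\cD_0$ be the projection of $\cZ$ onto the state space, and define
\[
\cD_{j+1}=\{x:\ (x,u)\in\cZ\text{ and }\Theta(x,u)\in\theta\ell\,\cD_j\text{ for some }u\}.
\]
By induction, these are decreasing C-sets with $-\cD_j\subseteq a\cD_j$. They need not be contractive, so we average them:
\[
\cD=\sum_{j=1}^H\alpha_j\cD_j,\qquad\alpha_j=\frac{\theta^{-j}}{\sum_{i=1}^H\theta^{-i}},\qquad H=\left\lceil\frac{L+\ln(12a)}{\mu}\right\rceil.
\]
Note that $\cD_H\subseteq\cD\subseteq\cD_0$.

\begin{theorem}\label{thm:det}
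Under \eqref{eq:L}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\cR\subseteq\cD$. If $\cR\ne\emptyset$, then $\PP[\Psi_{\cD_H}(sw/\ell)\le2a]\ge3/4$.
\item Suppose that
\begin{equation}\label{eq:test}
\PP[\Psi_{\cD_H}(sw/\ell)\le3a]\ge3/5.
\end{equation}
Then every $x\in\R^n$ satisfies
\begin{equation}\label{eq:ball}
\Psi_{\cD}(x)\le\Psi_{\cD}(sx/\ell)\le12a|x|,
\end{equation}
and has an input $u$ with
\begin{equation}\label{eq:contr}
\max\big\{\Psi_{\cZ}(x,u),\ \Psi_{\cD}(\Theta(x,u)/\ell)\big\}\le\Psi_{\cD}(x).
\end{equation}
\item The values $\Psi_{\cD_H}(x)$ and $\Psi_{\cD}(x)$ can be computed to within $\nu$ in time polynomial in $n$, $m$, $q$, $L$, $H$, and $\ln(2+|x|/\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Each $x\in\cR$ has an input $u$ and a set $W\in\cW$ with
\begin{equation}\label{eq:witness}
(x,u)\in\cZ,\qquad\Theta(x,u)+(s/\theta)W\subseteq\theta\ell\,\cR.
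\end{equation}
Since $0\in W$, induction gives $\cR\subseteq\cD_j$ for all $j$. If $\cR\ne\emptyset$, taking differences in \eqref{eq:witness} gives $sW\subseteq\ell(\cD_H-\cD_H)\subseteq2a\ell\,\cD_H$.

(ii) The set of $w$ in \eqref{eq:test} is closed and convex, and its probability exceeds $\Phi(1/4)$. As in Lemma~\ref{lem:noise}, it contains $\frac14\BB$. Together with $s/\ell\ge1$, this gives \eqref{eq:ball} and
\[
\theta^H\cD_0\subseteq e^{L-\mu H}\BB\subseteq\tfrac1{12a}\BB\subseteq\cD_H.
\]
Thus $\alpha_0\cD_0\subseteq\alpha_H\cD_H$, where $\alpha_0=\theta\alpha_1=\theta^H\alpha_H$. Let $x=\sum_j\alpha_jx_j$ with $x_j\in\cD_j$. Choose $u_j$ as in the definition of $\cD_j$, and put $u=\sum_j\alpha_ju_j$. Then $(x,u)\in\cZ$ and
\[
\Theta(x,u)\in\theta\ell\sum_{j=1}^H\alpha_j\cD_{j-1}=\ell\sum_{j=0}^{H-1}\alpha_j\cD_j\subseteq\ell\cD.
\]
Scaling yields \eqref{eq:contr}.

(iii) The value $\Psi_{\cD_j}(x)$ is the minimum of $\max_{0\le i\le j}\Psi_{\cZ}(x_i,u_i)$ over trajectories with $x_0=x$ and $x_{i+1}=\Theta(x_i,u_i)/(\theta\ell)$. The value $\Psi_{\cD}(x)$ is the minimum of $\max_j\Psi_{\cD_j}(x^j)$ subject to $\sum_j\alpha_jx^j=x$. Eliminating the equalities leaves an explicit convex function of $O(H^2(n+m))$ variables, with Lipschitz constant $e^{O(HL)}$. Zero inputs and $x^j=x$ give a value at most $e^{O(HL)}|x|$. Since $\cZ\subseteq e^L\BB$, a minimizer has norm at most $e^{O(HL)}|x|$. Lemma~\ref{lem:opt} applies.
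\end{proof}

\section{Risk-aware Backup Policy Design: Model-based Approach}\label{sec:model}
Throughout this section, \eqref{eq:L} and \eqref{eq:test} are assumed. Set
\[
\eta=\mu^2/8,\qquad k=\lceil\eta^{-1}\ln(1/\eta)\rceil.
\]
The depth $k$ depends on $\varepsilon$ alone. Starting from $V_0=\Psi_{\cD}$, define
\begin{align}
f_j(x,u)&=\max\left\{\Psi_{\cD}(x),\ \Psi_{\cZ}(x,u),\ (1-\eta)\VaR\left[V_j\Big(\frac{\Theta(x,u)+sw}{\ell}\Big)\right]\right\},\label{eq:f}\\
V_{j+1}(x)&=\min_uf_j(x,u).\nonumber
\end{align}
The candidate safe set is
\begin{equation}\label{eq:Sc}
\cS_c=\{x:V_k(x)\le1\}.
\end{equation}

\subsection{Set-theoretic Perspective}
The next lemma shows why $\Psi_{\cD}$ is the right starting point. The first Bellman step changes it by at most $V_1(0)$ on the whole state space.

\begin{lemma}\label{lem:V}
The functions $f_j$ and $V_j$ are finite and convex. For all $x$ and $h$,
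\begin{align}
V_j(x+h)&\le V_j(x)+\Psi_{\cD}(h),\label{eq:lip}\\
0\le V_{j+1}(x)-V_j(x)&\le(1-\eta)^jV_1(0).\label{eq:conv}
\end{align}
\end{lemma}

\begin{proof}
Suppose $V_j$ is finite and convex and satisfies \eqref{eq:lip}, as $V_0$ does. Let $Q(\xi)$ be the quantile in \eqref{eq:f} at $\xi=(x,u)$. Since $V_j\ge\Psi_{\cD}$, the set
\[
W_\xi=\{w:V_j((\Theta\xi+sw)/\ell)\le Q(\xi)\}
\]
belongs to $\cW$. Let $\bar\xi=\alpha\xi+(1-\alpha)\xi'$. On $\alpha W_\xi+(1-\alpha)W_{\xi'}\in\cW$, the function $V_j((\Theta\bar\xi+sw)/\ell)$ is at most $\alpha Q(\xi)+(1-\alpha)Q(\xi')$. Hence $Q$, $f_j$, and $V_{j+1}$ are convex. The minimum over $u$ is attained because $f_j\ge\Psi_{\cZ}$.

Given $h$, let $v$ be the input that \eqref{eq:contr} assigns to it. Replacing $(x,u)$ by $(x+h,u+v)$ raises each of the three terms in \eqref{eq:f} by at most $\Psi_{\cD}(h)$. This proves \eqref{eq:lip} for $j+1$.

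In particular, $V_0\le V_1\le V_0+V_1(0)$. The map $V_j\mapsto V_{j+1}$ is monotone, and adding a constant $c\ge0$ to its argument raises its value by at most $(1-\eta)c$. Induction gives \eqref{eq:conv}.
\end{proof}

\begin{theorem}\label{thm:model}
Under \eqref{eq:L} and \eqref{eq:test}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $0\in\cR$, then $\cR\subseteq\cS_c$ and $V_{k+1}(0)\le\theta$.
\item If $V_{k+1}(0)\le1-\mu/2$, then $\cS_c$ is a C-set contained in $\cD$, and
\begin{equation}\label{eq:slack}
V_{k+1}\le V_k+\eta,\qquad\{x:V_k(x)\le1+4\eta\}\subseteq\theta^{-1}\cS_c.
\end{equation}
Moreover, every pair with $f_k(x,u)\le1+2\eta$ then satisfies
\begin{equation}\label{eq:safe}
(x,u)\in\theta^{-1}\cZ,\qquad\PP[\Theta(x,u)+sw\in\lambda\cS_c]\ge1-\delta.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $t\in\{\theta,1\}$, we show by induction that $V_j\le t$ on $t\cR$. This holds for $j=0$ because $\cR\subseteq\cD$. Given $x\in\cR$, take $u$ and $W$ from \eqref{eq:witness}. Since $0\in\cR$, $0\in W$, and $t\ge\theta$,
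\[
\Theta(tx,tu)+sW\subseteq t\big(\Theta(x,u)+(s/\theta)W\big)\subseteq\ell\,t\cR.
\]
The induction hypothesis gives $f_j(tx,tu)\le t$. The cases $t=1$ and $t=\theta$ yield the two claims.

(ii) We have $V_1(0)\le V_k(0)\le1-\mu/2$. By \eqref{eq:lip}, $\frac\mu2\cD\subseteq\cS_c\subseteq\cD$. By \eqref{eq:conv}, $V_{k+1}\le V_k+\eta$. If $V_k(y)\le1+4\eta$, convexity gives
\[
V_k(\theta y)\le\theta(1+4\eta)+\mu(1-\mu/2)\le1+4\eta-\mu^2/2=1.
\]
This proves \eqref{eq:slack}. Now let $f_k(x,u)\le1+2\eta$. Then $\Psi_{\cZ}(x,u)\le1+2\eta\le1/\theta$, and the quantile in \eqref{eq:f} is at most $(1+2\eta)/(1-\eta)\le1+4\eta$. By \eqref{eq:slack}, with probability at least $1-\delta$ the vector $\Theta(x,u)+sw$ lies in $(\ell/\theta)\cS_c=\lambda\cS_c$.
\end{proof}

\subsection{Computational Perspective}
The functions $V_j$ are evaluated on demand and are never stored. One list of random samples serves all states, so the resulting feedback is deterministic.

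\begin{proposition}\label{prop:eval}
Assume \eqref{eq:L} and \eqref{eq:test}, and let $\beta\in(0,1)$. A list of Gaussian vectors, drawn once, determines maps $\tilde V$ and $\tilde u$ that are constant on the cells of a cubic grid. With probability at least $1-\beta/3$,
\begin{equation}\label{eq:eval}
|\tilde V(x)-V_{k+1}(x)|\le\eta,\qquad f_k(x,\tilde u(x))\le V_{k+1}(x)+\eta\qquad\text{for all }x\in e^L\BB.
\end{equation}
Drawing the list, or evaluating the maps at one state, takes time at most
\begin{equation}\label{eq:time}
\Big(nq\ln\frac e\beta\Big)^{O(1)}\left(\frac{amL}{\varepsilon\delta}\right)^{O(\varepsilon^{-4}\ln^2(e/\varepsilon))}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Regularity.} By \eqref{eq:ball} and \eqref{eq:lip}, both $V_j$ and $w\mapsto V_j((y+sw)/\ell)$ are $12a$-Lipschitz. Hence $f_j$ is $G$-Lipschitz with $G=24ae^{2L}$. Markov's inequality gives $\VaR[|w|]\le\sqrt{n/\delta}$, so $V_{j+1}(0)\le V_j(0)+12a\sqrt{n/\delta}$. For $j\le k$, a minimizer of $f_j(x,\cdot)$ therefore has norm at most
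\[
e^LV_{j+1}(x)\le R(x):=12ae^L\big(|x|+(k+1)\sqrt{n/\delta}\big).
\]

\emph{One state.} Fix a root state of norm at most $2e^L$. Let
\[
P=\lceil amLk/\delta\rceil,\qquad T=P^c,\qquad M=T^{2k+5},\qquad\nu_i=T^{-i-1},
\]
where the integer $c$ is chosen below. A call at depth $i\le k$ computes $V_{k+1-i}(x)$ and a minimizer to accuracy $\nu_i$. It applies Lemma~\ref{lem:opt} to $f_{k-i}(x,\cdot)$, with at most $T$ queries. A query is answered by drawing $M$ fresh samples, evaluating $V_{k-i}$ at the corresponding successors by calls at depth $i+1$, and using the empirical quantile in \eqref{eq:f}. Calls at depth $k+1$ use Theorem~\ref{thm:det}(iii).

At most $J=2(TM)^{k+1}$ samples are used, and $\ln J=O(ck^2\ln P)$. The run is aborted, with output zero, if a sample has $|w|^2>8nJ$. This has probability at most $1/8$. Otherwise $1+|x|$ grows by a factor at most $(e^LPJ)^{O(1)}$ per level. Thus $\ln(3GR(x)/\nu_i)=O(cP^4)$ in every call, and the number $T_0$ in Lemma~\ref{lem:opt} is at most $(cP)^{O(1)}$. Since $P\ge4$, a sufficiently large absolute constant $c$ ensures
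\[
T\ge2T_0,\qquad T\ge8/\eta,\qquad2J\exp\big(-2T(\delta/36a)^2\big)\le1/8.
\]
We have $M\nu_{i+1}^2\ge T$. By Lemma~\ref{lem:quantile}, applied conditionally on each query point, the empirical quantiles of the exact values all have error at most the respective $\nu_{i+1}$, except with probability $1/8$. Perturbing each sample value by at most $\nu_{i+1}$ changes its empirical quantile by at most $\nu_{i+1}$. Induction from the leaves shows that each query at depth $i$ has error at most $2\nu_{i+1}\le\nu_i/T_0$, so every call meets its accuracy.

Hence, with probability at least $3/4$, the root returns an $\eta/8$-minimizer in time $(nq)^{O(1)}P^{O(k^2)}$. With the same probability and cost, a single root query evaluates $f_k(x,u)$ to within $\eta/8$ for any given $|u|\le2R(x)$.

\emph{All states.} For $p<1/2$, run this procedure $O(\ln(1/p))$ times. Evaluate $f_k$ at each candidate input by the median of $O(\ln(1/p))$ root queries, and keep the best candidate and its estimated value. Except with probability $p$, this input is a $3\eta/8$-minimizer and the estimate is within $\eta/2$ of $V_{k+1}(x)$.

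Partition the state space into cubes of side $\eta/(2G\sqrt n)$. At most $\exp(O(n(L+\ln P)))$ of them meet $e^L\BB$. Let $p$ be $\beta/3$ divided by this bound. On each such cube, define $\tilde u$ and $\tilde V$ by running the procedure at its center, always with the same list of samples. Set them to zero elsewhere. By the union bound, all centers succeed with probability at least $1-\beta/3$. Moving from a center to another point of its cube changes $f_k(\cdot,u)$ and $V_{k+1}$ by at most $\eta/4$, which gives \eqref{eq:eval}. Finally, $k=O(\varepsilon^{-2}\ln(e/\varepsilon))$ gives \eqref{eq:time}.
\end{proof}

\section{Risk-aware Backup Policy Design: Data-based Approach}
A trajectory of \eqref{eq:sys} is recorded under arbitrary inputs, which may depend on the past. Write
\[
X_0=[x(0),\ldots,x(N-1)],\quad U_0=[u(0),\ldots,u(N-1)],\quad X_1=[x(1),\ldots,x(N)].
\]
The noise matrix $W_0=[w(0),\ldots,w(N-1)]$ is not observed. The only rank condition is the one used in \cite{source}.

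\begin{assumption}\label{as:data}
The matrix $X_0$ has rank $n$.
\end{assumption}

Define
\[
Z_0=\begin{bmatrix}X_0\\U_0\end{bmatrix},\qquad\Gamma=Z_0Z_0^T,\qquad\hat\Theta=X_1Z_0^\dagger,\qquad b=2\sqrt{\ln\det(I+\Gamma)+2\ln(3\cdot5^n/\beta)}.
\]
The function $\Delta(\xi)=b\,|(I+\Gamma)^{1/2}\Gamma^\dagger\xi|$ is a norm on the range of $Z_0$. The next bound holds for all $\xi$ at once, so it remains valid for a controller chosen from the same data.

\begin{lemma}\label{lem:data}
Under Assumption~\ref{as:noise}, with probability at least $1-\beta/3$, one has $|(\hat\Theta-\Theta_\star)\xi|\le\Delta(\xi)$ for all $\xi\in\operatorname{range}Z_0$.
\end{lemma}

\begin{proof}
For a fixed unit vector $v$ and $p\in(0,1)$, the self-normalized inequality \cite[Theorem~1]{abbasi} gives, with probability at least $1-p$,
\[
|(I+\Gamma)^{-1/2}Z_0W_0^Tv|^2\le\ln\det(I+\Gamma)+2\ln(1/p).
\]
Apply it with $p=\beta/(3\cdot5^n)$ on a $1/2$-net of the unit sphere with at most $5^n$ points. This yields $\|W_0Z_0^T(I+\Gamma)^{-1/2}\|\le b$. Since $X_1=\Theta_\star Z_0+W_0$, we have $(\hat\Theta-\Theta_\star)\xi=W_0Z_0^T\Gamma^\dagger\xi$ on the range of $Z_0$, and the claim follows.
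\end{proof}

Choose a tolerance $r>0$, which may depend on the data. The pairs that the data support to this tolerance form the set
\[
\cZ_r=\{(x,u)\in\operatorname{range}Z_0:\ x\in\cS,\ \Delta(x,u)\le rz\}.
\]
Let $K_0=U_0X_0^\dagger$, and let the columns of $E_0$ be an orthonormal basis of $U_0\ker X_0$. By Assumption~\ref{as:data}, the map $(x,v)\mapsto(x,K_0x+E_0v)$ is a bijection onto the range of $Z_0$. The dimension of $v$ is at most $m$ and may be zero. In these coordinates, $\cZ_r$ is the intersection of $q$ half-spaces and a centered ellipsoid, and $-\cZ_r\subseteq a\cZ_r$. Sections~\ref{sec:det} and~\ref{sec:model} therefore apply, with input $v$, to
\begin{equation}\label{eq:design}
\Theta=\hat\Theta,\qquad\cZ=\cZ_r,\qquad s=1+r/\theta.
\end{equation}
Let $L$ satisfy \eqref{eq:L} for this model. It is a logarithmic condition number that can be computed from the data.

\begin{algorithm}[ht]
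\caption{Safe set and controller from data}\label{alg:main}
\begin{enumerate}[nosep]
\item Form the model \eqref{eq:design}.
\item Draw $\lceil120\ln(3/\beta)\rceil$ standard Gaussian vectors. Call a sample $w$ good if $|w|\le2ae^L$ and $\Psi_{\cD_H}(sw/\ell)$, computed to within $1/2$, is at most $2a+1/2$. Reject if fewer than two thirds of the samples are good.
\item Draw the list of Proposition~\ref{prop:eval}. Reject if $\tilde V(0)>\theta+\eta$.
\item Return the set $\cS_c$ in \eqref{eq:Sc} and the piecewise-affine controller $\pi(x)=K_0x+E_0\tilde u(x)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:data} hold, and let $\delta\in(0,1/4]$, $\lambda,\varepsilon\in(0,1]$, $\beta\in(0,1)$, and $r>0$. With probability at least $1-\beta$ over the data and its own samples, Algorithm~\ref{alg:main} has all of the following properties.
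\begin{enumerate}[label=(\roman*)]
\item If it does not reject, then $\cS_c\subseteq\cS$ is a C-set and, for fresh noise $w$,
\[
\PP[Ax+B\pi(x)+w\in\lambda\cS_c]\ge1-\delta\qquad\text{for all }x\in\cS_c.
\]
\item If $\cC$ contains the origin and is $\big(\lambda/(1+\varepsilon),\,(1+\varepsilon)(1+2r)\big)$-CSiP for $(\Theta_\star,\cZ_r)$, then the algorithm does not reject and $\cC\subseteq\cS_c$.
\item If $\cS=-\cS$, the conclusion of (ii) holds for every nonempty set $\cC$ that is $(\lambda',1)$-CSiP for $(\Theta_\star,\cZ_r)$, where
\begin{equation}\label{eq:lambdaprime}
\lambda'=\frac{\lambda}{(1+\varepsilon)^2(1+2r)}.
\end{equation}
\item Step~1 takes time polynomial in $n$, $m$, $q$, and $N$. The other steps, and each evaluation of $\pi$, take time at most \eqref{eq:time}. If a set is returned, the same bound holds for a membership test that accepts all points of $\cS_c$ and only points of $(1+\varepsilon)\cS_c$.
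\end{enumerate}
\end{theorem}

\begin{proof}
Condition first on the data. Since $\cD_H\subseteq e^L\BB$, every sample with $\Psi_{\cD_H}(sw/\ell)\le2a$ is good. Every good sample has $\Psi_{\cD_H}(sw/\ell)\le3a$. By Theorem~\ref{thm:det}(i) and Hoeffding's inequality, except with probability $\beta/3$, Step~2 passes if $\cR\ne\emptyset$ and rejects if \eqref{eq:test} fails. When \eqref{eq:test} holds, \eqref{eq:eval} fails with probability at most $\beta/3$. Lemma~\ref{lem:data} contributes another $\beta/3$. We work outside these three failure events.

(i) If the algorithm does not reject, then \eqref{eq:test} holds and $V_{k+1}(0)\le\theta+2\eta\le1-\mu/2$. By Theorem~\ref{thm:model}(ii), $\cS_c$ is a C-set inside $\cD\subseteq\cS$. For $x\in\cS_c$, \eqref{eq:slack} and \eqref{eq:eval} give $f_k(x,\tilde u(x))\le1+2\eta$. By \eqref{eq:safe}, the pair $\xi=(x,\pi(x))$ lies in $\theta^{-1}\cZ_r$, and $\hat\Theta\xi\in(\lambda\cS_c)_s$. Therefore
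\[
|\Theta_\star\xi-\hat\Theta\xi|\le rz/\theta=(s-1)z.
\]
Lemma~\ref{lem:noise}(c) gives $\Theta_\star\xi\in(\lambda\cS_c)_1$, as claimed.

(ii) By Lemma~\ref{lem:max}, we may enlarge $\cC$ and assume that it is compact and convex. The model error on $\cZ_r$ is at most $rz$, and
\[
\frac{\lambda}{1+\varepsilon}=\theta\ell,\qquad(1+\varepsilon)(1+2r)=\frac{1+2r}{\theta^2}\ge\frac s\theta+r.
\]
By Lemma~\ref{lem:noise}(c), $\cC$ is $(\theta\ell,s/\theta)$-CSiP for $(\hat\Theta,\cZ_r)$. Thus $0\in\cC\subseteq\cR$, and Step~2 passes. Theorem~\ref{thm:model}(i) gives $\cC\subseteq\cS_c$ and $V_{k+1}(0)\le\theta$, so Step~3 passes as well.

(iii) The set $\cZ_r$ is symmetric. Apply Lemma~\ref{lem:max} with $\sigma=(1+\varepsilon)(1+2r)$. It shows that the largest $(\lambda',1)$-CSiP set for $(\Theta_\star,\cZ_r)$ meets the hypotheses of (ii).

(iv) Step~1 is linear algebra, and the other time bounds follow from Theorem~\ref{thm:det}(iii) and Proposition~\ref{prop:eval}. The test accepts $x$ when $|x|\le e^L$ and $\tilde V(x)\le1+2\eta$. By \eqref{eq:slack} and \eqref{eq:eval}, it accepts every point of $\cS_c$. An accepted point has $V_k(x)\le1+3\eta$, so it lies in $\theta^{-1}\cS_c\subseteq(1+\varepsilon)\cS_c$.
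\end{proof}

For sufficiently exciting data, the competing controllers need not be restricted to $\cZ_r$.

\begin{corollary}\label{cor:rich}
On the event of Theorem~\ref{thm:main}, suppose that
\begin{equation}\label{eq:rich}
\Gamma\succeq\max\big\{1,\ 2b^2\bar R^2/(rz)^2\big\}\,I.
\end{equation}
Then (ii) and (iii) hold with $\cS\times\R^m$ in place of $\cZ_r$. In particular, if $\cS=-\cS$ and $\cS^\star(\lambda')\ne\emptyset$, then
\[
\cS^\star(\lambda')\subseteq\cS_c\subseteq\cS^\star(\lambda).
\]
If, in addition, $\rho\,\cS^\star(\lambda)\subseteq\cS^\star(\lambda_1)$ for some $\lambda_1\in(0,\lambda)$ and $\rho\in(0,1]$, and $t=\frac{\lambda-\lambda'}{\rho(\lambda-\lambda_1)}\le1$, then $(1-t)\cS^\star(\lambda)\subseteq\cS_c$.
\end{corollary}

\begin{proof}
If $\Gamma\succeq\gamma I$ with $\gamma\ge1$, then $\Delta(\xi)\le b\sqrt{2/\gamma}\,|\xi|$. Hence $\cZ_r$ contains every pair with $x\in\cS$ that satisfies \eqref{eq:Rbar}. This gives the first two claims.

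For the last, let $\cC=(1-t)\cS^\star(\lambda)+t\cS^\star(\lambda_1)$. By Lemma~\ref{lem:noise}, the corresponding combination of inputs sends each point of $\cC$, with probability at least $1-\delta$, into
\[
(1-t)\lambda\cS^\star(\lambda)+t\lambda_1\cS^\star(\lambda_1)\subseteq(1-t)\lambda'\cS^\star(\lambda)+\Big(\frac{(1-t)(\lambda-\lambda')}{\rho}+t\lambda_1\Big)\cS^\star(\lambda_1).
\]
The last coefficient equals $t\big(\lambda-(\lambda-\lambda')/\rho\big)\le t\lambda'$. Since $0\in\cS^\star(\lambda_1)$, the set $\cC$ is $\lambda'$-CSiP and contains $(1-t)\cS^\star(\lambda)$.
\end{proof}

\begin{remark}
The choice $r=\varepsilon/2$ gives $\lambda'=\lambda/(1+\varepsilon)^3$. If $I\preceq c_1NI\preceq\Gamma\preceq c_2NI$, then \eqref{eq:rich} holds once $N$ exceeds an absolute constant times
\[
\frac{\bar R^2}{c_1z^2\varepsilon^2}\big((n+m)\ln(2+c_2N)+\ln(1/\beta)\big).
\]
The algorithm does not use $\bar R$, and its safety guarantee does not require \eqref{eq:rich}.
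\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main}(i) certifies every input $K_0x+E_0v$ with $f_k(x,v)\le1+2\eta$. These inputs form a convex set containing $\pi(x)$, so an RL action can be blended with $\pi(x)$ through one scalar, as in \cite{source}. Contractivity in probability is a one-step property. Starting in $\cS_c$, it bounds the probability of staying there for $t$ steps from below by $(1-\delta)^t$.
\end{remark}

\section{Limits of Safe Set Representation and Computation}\label{sec:limits}
The first result shows that no choice of matrix inequalities can make a hull of polynomially many centered ellipsoids meet the guarantee of Corollary~\ref{cor:rich}.

\begin{proposition}
Let $n\ge32$, $A=0$, $B=0$, $\Sigma=I$, and $\cS=[-\varrho,\varrho]^n$ with $\varrho=\lambda^{-1}\sqrt{2\ln(2n/\delta)}$. Then $\cS^\star(\lambda)=\cS$. However, if the convex hull of $n_v\ge1$ centered ellipsoids in $\cS$ is CSiP with any factor at most one, then $n_v\ge\frac13\exp\big(n/(16\varrho^2)\big)$.
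\end{proposition}

\begin{proof}
The union bound gives $\PP[w\notin\lambda\cS]\le\delta$, which proves the first claim. Write the ellipsoids as $P_i^{1/2}\BB$. Containment in $\cS$ implies $\Tr P_i\le n\varrho^2$. The hull contains $w$ with probability at least $3/4$. By Chebyshev's inequality, $|w|^2\ge n/2$ with probability at least $3/4$. When both events occur, the support function of the hull in direction $w$ gives $\max_iw^TP_iw\ge|w|^4\ge n^2/4$.

Diagonalizing $P_i$ and applying Jensen's inequality gives $\mathbb E\exp\big(w^TP_iw/(4n\varrho^2)\big)\le\sqrt2$. Markov's inequality and the union bound then yield $1/2\le n_v\sqrt2\exp\big(-n/(16\varrho^2)\big)$.
\end{proof}

The second result concerns the dependence on the accuracy. It is stated in the usual bit model and in the original state coordinates.

\begin{proposition}
Fix $\delta=2(1-\Phi(2))$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm running in time polynomial in the input size and $1/\varepsilon$ distinguishes $\cS^\star(1/(1+\varepsilon))\ne\emptyset$ from $\cS^\star(1)=\emptyset$. This holds even if $(A,B)$ is known, $A$ is nilpotent, $\Sigma$ is diagonal, and $\cS$ is a symmetric box.
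\end{proposition}

\begin{proof}
Take a graph with $h\ge2$ vertices and $m$ edges. For a nonempty proper vertex set $J$, let $\operatorname{cut}(J)$ count the edges leaving $J$, and put $\operatorname{dem}(J)=|J|(h-|J|)$. Computing $\min_J\operatorname{cut}(J)/\operatorname{dem}(J)$ is NP-hard \cite{bonsma}. The minimum is a fraction in $[0,1]$ with denominator at most $h^2$. It therefore suffices to decide, for each such fraction $c>0$, whether
\begin{equation}\label{eq:sparse}
c\operatorname{dem}(J)\le\operatorname{cut}(J)\qquad\text{for all }J.
\end{equation}

Let $E\in\R^{h\times m}$ and $M\in\R^{h\times d}$ be oriented incidence matrices of the graph and of the complete graph, where $d=\binom h2$. Put $\tau=1/(10h^4)$ and $\varepsilon=\tau/(4d+4)$. The state is $(p,v,y)\in\R^d\times\R^m\times\R^h$, so $n=d+m+h$. The dynamics are
\[
p_1^+=w_1,\qquad p_i^+=p_{i-1}+w_i\ \ (2\le i\le d),\qquad v^+=u+w_v,\qquad y^+=cMp-Eu+w_y.
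\]
The box $\cS$ is given by $\|p\|_\infty,\|v\|_\infty\le1+\tau$ and $\|y\|_\infty\le\tau$. The noise $w_1$ has variance $1/4$, so $\PP[|w_1|\le1]=1-\delta$. Every other component has variance $\varepsilon^3/(10n)$. Let $\Omega$ be the event that all these other components have absolute value at most $\varepsilon$. By Chebyshev's inequality, $\PP[\Omega]\ge1-\varepsilon/10$.

Suppose that \eqref{eq:sparse} holds. With $\varsigma=(1+\varepsilon)^2$, consider the box
\[
\cC=\{|p_i|\le\varsigma^i\text{ for all }i,\ \|v\|_\infty\le\varsigma^{d+1},\ \|y\|_\infty\le\tau\}.
\]
It lies in $\cS$ because $\varsigma^{d+1}\le e^{\tau/2}\le1+\tau$. At a state of $\cC$, the entries of $cMp$ sum to zero, and their sum over any $J$ is at most $\varsigma^d\operatorname{cut}(J)$. The max-flow min-cut theorem gives $u$ with $Eu=cMp$ and $\|u\|_\infty\le\varsigma^d$. On $\Omega\cap\{|w_1|\le1+\varepsilon\}$, the successor lies in $\cC/(1+\varepsilon)$. This event has probability at least
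\[
1-\delta+4\varepsilon\varphi(2+2\varepsilon)-\varepsilon/10\ge1-\delta.
\]
Hence $\cS^\star(1/(1+\varepsilon))\ne\emptyset$.

Conversely, let $\cC$ be a nonempty $1$-CSiP set. For a state of $\cC$ and its input, the event $\{x^+\in\cC\}$ lies in $\{|w_1|\le1+\tau\}$. It omits a part of that event with probability at most $4\tau\varphi(2)$. Each of the two events $\Omega\cap\{\pm w_1\in[1-3\tau,1]\}$ has probability at least $6\tau\varphi(2)(1-\varepsilon/10)>4\tau\varphi(2)$. Both therefore meet $\{x^+\in\cC\}$.

Applying this $d$ times shows that, for each sign vector $\bar p$, the set $\cC$ contains a state with $\|p-\bar p\|_\infty\le3\tau+d\varepsilon\le4\tau$. One more application shows that its input satisfies $\|u\|_\infty\le1+2\tau$ and $\|cMp-Eu\|_\infty\le2\tau$. Given $J$, choose $\bar p$ with $\mathbf 1_J^TM\bar p=\operatorname{dem}(J)$. Summing the rows in $J$ gives
\[
c(1-4\tau)\operatorname{dem}(J)\le(1+2\tau)\operatorname{cut}(J)+2\tau h.
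\]
Thus $c\operatorname{dem}(J)-\operatorname{cut}(J)\le3\tau h^2<h^{-2}$. The left side is a fraction with denominator at most $h^2$, so it is nonpositive, and \eqref{eq:sparse} holds. An algorithm as in the statement would therefore decide \eqref{eq:sparse} in polynomial time.
\end{proof}

\section{Conclusion}
For linear systems with known nonsingular Gaussian noise covariance and risk level at most $1/4$, a near-maximal set that is contractive in probability can be learned from one trajectory, in polynomial time for each fixed accuracy. With a symmetric polytope and sufficiently exciting data, the only loss against all feedback laws is an arbitrarily small change in the contraction factor. Hulls of polynomially many centered ellipsoids cannot achieve this, and a fully polynomial scheme would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

It remains open whether the exponent of the input dimension in \eqref{eq:time} can be made independent of $\varepsilon$. Unknown noise covariance and implementations of practical speed are also left for future work.

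\end{document}
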